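# Mining Closed Relational Patterns with Polynomial Delay and Space when All Covers Have Bounded Join Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Garriga, Khardon and De Raedt extended the LCM algorithm to range-restricted closed patterns in a single relational database. Their algorithm keeps no table of earlier outputs and makes one recursive call per pattern, but a single call may take exponential time. This paper bounds the running time itself. Let $N$ be the input size, with the bound on the number of variables written in unary, and let $r$ bound the arity. We list the frequent closed patterns, under $\theta$-subsumption or object identity, with delay and space $N^{O(w+r)}$. Here $w$ is the least number such that the substitution table of every output pattern has a lossless tree decomposition of width at most $w$. It need not be known in advance, and it can equal 1 when the patterns have unbounded treewidth and their tables have exponential size. The main tool is a compressed normal form for a table up to permutation of its columns.

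Two consequences hold on arbitrary databases, for $\theta$-subsumption and bounded arity. Frequent closed patterns of bounded treewidth can be listed with polynomial delay and space. The closures of frequent patterns of bounded treewidth can be listed in incremental polynomial time.

## 1 Introduction

Closed patterns summarize the frequent patterns of a database without losing information. For item-sets, the LCM algorithm (Uno et al., 2004) lists them in polynomial time per pattern and in polynomial space. Garriga, Khardon and De Raedt (2013) asked how much of this carries over to relational data. Their main result, Theorems 33 and 34 of that paper, concerns the *single interpretation* (SI) setting, where the database is one network of relations. Every nontrivial closed pattern there has a unique parent, and their algorithm RelLCM2 makes one call per frequent closed pattern without storing its output.

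That theorem counts calls. Two obstacles separate it from a polynomial bound on time.

- A closure is computed from the *cover* of a pattern, the table of all its substitutions. With $k$ variables and $n$ objects, the table may have $n^k$ rows. The authors single out this difficulty in their discussion and suggest compact representations as one remedy.
- Duplicates are avoided through a lexicographically least renaming of the variables. Computing it is at least as hard as graph isomorphism, even for a table with one row (Remark 6).

We address both obstacles with one construction. The *join width* of a table is the least width of a tree decomposition from whose bags the table can be recovered. For a pattern of bounded join width and arity, we compute a string of polynomial length that identifies its table up to renaming of the variables. The same string supports the computation of closures and frequencies, and yields the string for a refinement of the pattern. This gives the following results, with $N$ and $r$ as in the abstract.

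1. The frequent closed patterns with at most $k$ variables can be listed, one call per pattern, with delay and space $N^{O(w+r)}$, where $w$ is their largest join width (Theorem 18). Since $w<k$, this contains the earlier enumeration theorem for depth bounds on variables or atoms. For bounded $w$ and $r$ it is polynomial, however large $k$ is.
2. For $\theta$-subsumption, relative frequency and bounded arity, a hereditary constant-free pattern language admits polynomial delay on all databases exactly when it has bounded treewidth, unless $\mathrm{FPT}=\#\mathrm{W}[1]$ (Theorem 22).
3. For $\theta$-subsumption and bounded arity, the closures of the frequent patterns of bounded treewidth can be listed in incremental polynomial time (Theorem 24). These closures may have unbounded treewidth. This algorithm does store earlier results.

Several earlier results are close to ours. Boley et al. (2010) list the closed sets of strongly accessible set systems with polynomial delay and space. They assume a closure oracle and do not identify patterns that differ by a renaming. Ramon and Nijssen (2009) avoid isomorphic duplicates, but list a whole monotone class, of which the closed patterns may be an exponentially small part. Polynomial delay is known for closed patterns of special forms, such as geometric graphs and pictures (Arimura & Uno, 2009) and unordered trees of height two (Komoto et al., 2026). Under homomorphism, Dries and Nijssen (2011) list frequent rooted core trees in incremental polynomial time, and obtain closed trees, in a different sense, by filtering.

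Our search combines reverse search (Avis & Fukuda, 1996) with canonical augmentation (McKay, 1998). The normal form adapts the dynamic programs over graph separators of Arnborg et al. (1987) and Bodlaender (1990). Narasimhan and Bilmes (2004) ran such a program on conditional independencies in order to learn graphical models, under a strong connectivity assumption. We need a canonical result and cannot make that assumption. Our strings describe AND/OR decision diagrams, which are known to be canonical once the variable names and a pseudo-tree are fixed (Mateescu et al., 2008). Here neither is fixed. Closure under implied atoms was used to compare solution sets up to renaming by Böhler et al. (2004).

Section 2 defines the problem and Section 3 develops the normal form. Section 4 proves the main theorem, Section 5 treats bounded treewidth, and Section 6 discusses what remains open.

## 2 Problem Definition and Basic Insights

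### 2.1 Semantics

The database $\mathcal D$ is a finite set of ground atoms over an ordered domain $\Delta$ of $n\ge1$ constants. Predicates have arity at most $r$, where $r\ge2$. A *conjunction*, or pattern, is a finite set of atoms whose terms are variables or constants. Two conjunctions are *variants* if they differ by a bijective renaming of variables.

A *table* on a finite set $V$ is a set of maps $V\to\Delta$, called *rows*. Its *projection* on $U\subseteq V$ is the set of restrictions of its rows to $U$. Under $\theta$-subsumption, the cover of a conjunction $C$ is the table
$$R(C)=\{h:\operatorname{vars}(C)\to\Delta \mid Ch\subseteq\mathcal D\}.$$
Under object identity (OI), $h$ must also be injective and avoid the constants of $C$. Statements apply to both semantics unless one is specified.

### 2.2 Frequent Sets and Closures

We write $\operatorname{freq}(C)$ for either of two measures:

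- the relative frequency $|R(C)|/n^{|\operatorname{vars}(C)|}$;
- the projected frequency (Bringmann & Nijssen, 2008), the least size of a projection of $R(C)$ on one variable, taken to be $\infty$ if there are no variables.

Given a threshold $t$, we call $C$ *frequent* if $R(C)\neq\emptyset$ and $\operatorname{freq}(C)\ge t$.

If $R(C)\ne\emptyset$, the *closure* $\operatorname{cl}(C)$ consists of all atoms $q$ over the terms of $C$ such that $qh\in\mathcal D$ for every $h\in R(C)$. This is the range-restricted closure of Garriga et al. (2013). A conjunction is *closed* if it equals its closure. A closed conjunction is therefore determined by its terms and its table.

**Lemma 1** *Let $B$ and $C$ have nonempty tables.*

1. *$\operatorname{cl}(C)$ contains $C$, has the same terms and table as $C$, and is closed.*
2. *If $B\subseteq C$, then $\operatorname{freq}(B)\ge\operatorname{freq}(C)$ and $\operatorname{cl}(B)\subseteq\operatorname{cl}(C)$.*
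3. *$B\cup C$ and $\operatorname{cl}(B)\cup C$ have the same terms and the same table.*

*Proof.* Closing adds only atoms that every row satisfies, and adds no terms. This gives (1). A row of a conjunction restricts to a row of any subset. This gives (3), and gives (2) for closure and projected frequency. For relative frequency, note also that a row of $B$ has at most $n^{|\operatorname{vars}(C)|-|\operatorname{vars}(B)|}$ extensions to $C$. ■

A language of conjunctions is *hereditary* if it is closed under subsets and renaming and has a polynomial-time membership test. The test may use parameters of the input, such as a bound on the number of atoms. A conjunction is *connected* if the graph on its variables, joining those that share an atom, is connected or empty. Our pattern language $\mathcal L$ is either a hereditary language or the set of connected members of one.

The input consists of $\mathcal D$, $t$ and a bound $k\ge1$ in unary. Its size, including the lists of predicates and constants, is $N\ge2$. The task is to output exactly one variant of each member of
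$$\mathcal F=\{C\in\mathcal L\mid C\text{ is frequent and closed, and }|\operatorname{vars}(C)|\le k\}.$$
The *delay* bounds the time before the first output, between consecutive outputs, and after the last one.

### 2.3 Join Width

A *tree decomposition* of $V$ is a tree whose nodes carry subsets of $V$, called *bags*, such that the nodes containing any given variable form a nonempty subtree. It has width at most $w\ge0$ if every bag has at most $w+1$ elements. The *treewidth* of a conjunction is the least width of a decomposition in which the variables of each atom lie in a common bag.

**Definition 2 (Join width)** A tree decomposition is *lossless* for a nonempty table $R$ if every map that agrees on each bag with some row of $R$ is itself a row of $R$. The *join width* of $R$ is the least width of a lossless decomposition. The join width of $C$ is that of $R(C)$.

Lossless decompositions are the acyclic join dependencies of database theory (Beeri et al., 1983). A single bag is always lossless, so members of $\mathcal F$ have join width less than $k$.

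**Example 3** Under $\theta$-subsumption, a decomposition that covers every atom of $G$ is lossless for $R(G)$. Hence the join width of $G$, and of $\operatorname{cl}(G)$, is at most the treewidth of $G$.

**Example 4** Call $\mathcal D$ a *hierarchy* if it consists of unary relations and equivalence relations $e_1\subseteq e_2\subseteq\cdots$ on $\Delta$. Consider $\theta$-subsumption. Scan the two-variable atoms of a pattern from the finest relation to the coarsest, and discard an atom if retained atoms already connect its variables. Each discarded atom follows from the retained ones by symmetry and transitivity, and the retained atoms form a forest. So every pattern with a nonempty table has join width at most 1.

On the other hand, the closure of an $e_1$-path on $k$ variables contains a complete graph. Its table has at least $2^k$ rows if some class of $e_1$ has two elements.

**Example 5** Call $\mathcal D$ *one-to-one* if distinct facts with the same predicate differ in every argument position. In a connected pattern, the value of any variable $x$ then determines the whole row, so the bags $\{x,y\}$ form a lossless decomposition. Thus connected patterns have join width at most 1. Under $\theta$-subsumption this extends to all patterns, whose tables are the products of those of their components.

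Here a closed pattern need not be the closure of any pattern of small treewidth. Let $G=\{p_{ij}(x_i,x_j)\mid 1\le i<j\le k\}$, and let $\mathcal D$ be the disjoint union of ground copies of $G$ and of each $G\setminus\{p\}$. This database is one-to-one. The copy of $G$ shows that $G$ is closed. The other copies show that no proper subset of $G$ has closure $G$.

**Remark 6** Small join width does not help with the lexicographic normal form of RelLCM2. Take a graph, give each vertex a private unary predicate, and order these predicates after the edge predicate. Replacing the vertices by variables gives a closed pattern with one row, and hence join width 0. The edge atoms of its least renaming are a canonical form of the original graph.

## 3 A Normal Form for Covers

Throughout this section, $R$ is a nonempty table on $V$.

### 3.1 Separation

For rows $g,h$ and $A\subseteq V$, let $\operatorname{mix}(g,A,h)$ be the map equal to $g$ on $A$ and to $h$ elsewhere.

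**Definition 7 (Separation)** For disjoint $S,A\subseteq V$, write $S\twoheadrightarrow A$ if $\operatorname{mix}(g,A,h)\in R$ whenever $g,h\in R$ agree on $S$.

This is a multivalued dependency. The following rules are classical (Beeri et al., 1977), and we include their short proofs.

**Lemma 8**

1. *The sets $A$ with $S\twoheadrightarrow A$ form a Boolean algebra of subsets of $V\setminus S$.*
2. *If $S\twoheadrightarrow A$ and $S\subseteq T$, then $T\twoheadrightarrow A\setminus T$.*
3. *If $S\twoheadrightarrow A$ and $T\twoheadrightarrow B$, where $B\subseteq A$ and $T\cap A=\emptyset$, then $S\twoheadrightarrow B$.*
4. *Let $S\twoheadrightarrow A$ and $h\in R$. The rows agreeing with $h$ on $S$ and the rows agreeing with $h$ outside $A$ have the same projection on $A$.*

*Proof.* (1) The empty set is separated. Exchanging $g$ and $h$ gives complements. Unions follow from $\operatorname{mix}(g,A\cup B,h)=\operatorname{mix}(g,B,\operatorname{mix}(g,A,h))$.

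(2) If $g,h$ agree on $T$, then $\operatorname{mix}(g,A\setminus T,h)=\operatorname{mix}(g,A,h)$.

(3) Let $g,h$ agree on $S$. The row $f=\operatorname{mix}(g,A,h)$ agrees with $h$ on $T$. Hence $\operatorname{mix}(g,B,h)=\operatorname{mix}(f,B,h)\in R$.

(4) Rows of the second kind are also of the first kind. A row $g$ of the first kind can be replaced by $\operatorname{mix}(g,A,h)$. ■

The minimal nonempty sets $A$ with $S\twoheadrightarrow A$ are the *$S$-blocks*. By (1) they partition $V\setminus S$, and the sets separated by $S$ are exactly their unions. Blocks play the role of the components left after deleting $S$ from a graph, with one important difference.

**Example 9** Let $R=\{(0,0,0),(1,1,1)\}$ on the variables $x,y,z$. The set $\{z\}$ is separated by $\{x\}$ and by $\{y\}$, but not by $\emptyset$. Thus a block, unlike a component of a graph, need not have a least separator.

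For covers, blocks can be found from small projections.

**Lemma 10** *Let $R=R(C)$ and $S\subseteq V$. For $X\subseteq V\setminus S$ with $|X|\le r$, let $R_X$ be the projection on $S\cup X$. The $S$-blocks of $R$ are the connected components of the hypergraph on $V\setminus S$ whose edges are the $S$-blocks of the tables $R_X$.*

*Proof.* It suffices to show that $S\twoheadrightarrow A$ holds in $R$ exactly when $S\twoheadrightarrow A\cap X$ holds in every $R_X$. For the forward direction, extend two rows of $R_X$ to rows of $R$, mix them, and project.

Conversely, let $g,h\in R$ agree on $S$, and put $f=\operatorname{mix}(g,A,h)$. On each set $S\cup X$, the map $f$ agrees with a row of $R$. Every condition defining $R(C)$ is an atom or, under OI, an inequality, and involves at most $r$ variables. So $f$ satisfies all of these conditions. ■

### 3.2 Codes

We use the same letter for a tuple of distinct variables and its set of entries. We write $sv$ for the tuple $s$ followed by $v$, and $\varepsilon$ for the empty tuple. Let
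$$R[x;y]=\{(h(x),h(y))\mid h\in R\},$$
written as a sorted list. This list contains values but no variable names.

The next definition removes one variable of a block at a time. In view of Example 9, each step may choose its separator anywhere outside the block.

**Definition 11 (Code)** Fix $\ell\ge0$. Let $x$ be a tuple of at most $\ell+1$ variables and $A$ an $x$-block. We define $\operatorname{code}(x,A)$ and an ordering $\operatorname{ord}(x,A)$ of $A$ by induction on $|A|$.

An *option* is a pair $(s,v)$, where $s$ is a tuple of at most $\ell$ variables, $s\twoheadrightarrow A$, and $v\in A$. By Lemma 8(2), $A\setminus\{v\}$ is a union of $sv$-blocks $B_1,\dots,B_m$, possibly with $m=0$. The option is *valid* if every $\tau_i=\operatorname{code}(sv,B_i)$ is defined. In that case, number the blocks so that $\tau_1\le\dots\le\tau_m$ lexicographically, and form the string
$$\big\langle R[x;s],\ R[s;v],\ \tau_1,\dots,\tau_m\big\rangle. \tag{$*$}$$
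Then $\operatorname{code}(x,A)$ is the least such string, and is undefined if no option is valid. Using any option and numbering that attain the minimum, put
$$\operatorname{ord}(x,A)=v\ \operatorname{ord}(sv,B_1)\cdots\operatorname{ord}(sv,B_m).$$

Finally, $\operatorname{code}_\ell(R)$ is the sorted list of the strings $\operatorname{code}(\varepsilon,A)$ over all $\emptyset$-blocks $A$, provided that all are defined. Its *ordering* of $V$ is the concatenation of the corresponding orderings.

Blocks may be finer than the parts of a given lossless decomposition, so the existence of a code needs proof.

**Lemma 12** *If $R$ has join width at most $\ell$, then $\operatorname{code}_\ell(R)$ is defined.*

*Proof.* Take a lossless decomposition of width at most $\ell$ and root it at an added empty bag. Subdivide its edges, using subsets of the lower bag, until each bag has at most one variable absent from its parent. The decomposition remains lossless.

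Let $t_u$ be the highest node containing the variable $u$. These nodes are distinct. Write $u\prec u'$ if $t_u$ is a proper ancestor of $t_{u'}$, and put
$$K_u=\{u'\mid u\preceq u'\},\qquad P_u=\{u'\mid u'\prec u\},\qquad S_u=\operatorname{bag}(t_u)\setminus\{u\}.$$
Then $S_u\subseteq P_u$ and $|S_u|\le\ell$. A bag in the subtree of $t_u$ lies in $K_u\cup S_u$, and every other bag is disjoint from $K_u$. So if rows $g,h$ agree on $S_u$, then $\operatorname{mix}(g,K_u,h)$ agrees with $g$ or with $h$ on each bag. By losslessness,
$$S_u\twoheadrightarrow K_u.$$

We first show that every $x$-block $A$ has an element $u$ with $A\subseteq K_u$, which we call its *top*. Choose a $\prec$-minimal $u\in A$. Then $S_u\subseteq V\setminus A$, so Lemma 8(2) gives $V\setminus A\twoheadrightarrow K_u\cap A$. Lemma 8(3) now gives $x\twoheadrightarrow K_u\cap A$. This set is nonempty and $A$ is a block, so it equals $A$.

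Next we show, by induction on $|A|$, that $\operatorname{code}(x,A)$ is defined whenever the top $u$ of $A$ satisfies $P_u\twoheadrightarrow A$. Since $A\subseteq K_u$ and $P_u\cap K_u=\emptyset$, Lemma 8(3) gives $S_u\twoheadrightarrow A$. Thus $(s,u)$ is an option, where $s$ lists $S_u$. Let $B\subseteq A\setminus\{u\}$ be an $su$-block with top $u'$. Then $u\prec u'$, so $P_{u'}$ contains $S_u\cup\{u\}$. It is also disjoint from $B$. By Lemma 8(2), $P_{u'}\twoheadrightarrow B$, and by induction $\operatorname{code}(su,B)$ is defined. The option is therefore valid.

Every $\emptyset$-block satisfies the hypothesis of this induction, again by Lemma 8(2). ■

The *level* of $R$ is the least $\ell$ for which $\operatorname{code}_\ell(R)$ is defined, and $\operatorname{code}(R)$ is the code at that level. The level is at most the join width. We next show that a code represents its table in a usable form.

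**Lemma 13** *Let $R$ have level $\ell$, and let $v_1,\dots,v_d$ be the ordering that accompanies its code, where $d\le k$.*

1. *The code alone determines the set $\{(h(v_1),\dots,h(v_d))\mid h\in R\}$.*
2. *Given the code and lists $\Lambda_1,\dots,\Lambda_d\subseteq\Delta$, the rows with $h(v_i)\in\Lambda_i$ for all $i$ can be counted in time $N^{O(\ell+1)}$.*

*Proof.* Let $\tau=\operatorname{code}(x,A)$ have the form $(*)$, and let $a$ be a value taken by $x$ in some row. Let $c$ be the least tuple with $(a,c)\in R[x;s]$. Define
$$L(\tau,a)=\bigcup_{b\,:\,(c,b)\in R[s;v]}\{b\}\times L(\tau_1,cb)\times\dots\times L(\tau_m,cb). \tag{$**$}$$
This set depends only on $\tau$ and $a$. We claim that it is the set of values of $\operatorname{ord}(x,A)$ in the rows with $h(x)=a$.

Choose a row $h_0$ with $h_0(x)=a$ and $h_0(s)=c$. Both $x$ and $s$ separate $A$. Applying Lemma 8(4) to each, the rows with $h(x)=a$ and the rows with $h(s)=c$ have the same projection on $A$. Split the latter rows by the value $b$ of $v$. Among the rows with $h(sv)=cb$, the restrictions to $B_1,\dots,B_m$ can be combined freely, by mixing one block at a time. The claim follows by induction on $|A|$.

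The same mixing argument shows that $R$ is the product of its projections on the $\emptyset$-blocks. This proves (1).

For (2), the union in $(**)$ is disjoint. Replace unions by sums and products of sets by products of numbers, and retain only the values $b$ in the list of $v$. The code has $d$ nested strings of the form $(*)$, one per variable. Each has at most $n^{\ell+1}$ arguments $a$ and two tables of at most $n^{2\ell+1}$ entries. Bottom-up evaluation gives the bound. ■

A closed conjunction is *compiled* if it is given together with the code of its table and the accompanying ordering. Its level is that of its table. Its *normal form* $\operatorname{can}(C)$ is obtained by renaming the $i$th variable of the ordering to $z_i$.

**Lemma 14** *Two nonempty tables have the same code if and only if they differ by a renaming of variables. Two closed conjunctions have the same normal form if and only if they are variants.*

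*Proof.* A renaming maps blocks to blocks and options to options, and preserves the lists in $(*)$. By induction it preserves codes, and hence the level. The converse follows from Lemma 13(1).

If $C$ and $C'$ are variants, they have the same constants and the same code. By Lemma 13(1), $\operatorname{can}(C)$ and $\operatorname{can}(C')$ have the same table, however ties were broken. Both are closed and have the same terms, so they are equal. Conversely, each conjunction is a variant of its normal form. ■

### 3.3 Refinement

Codes can be maintained without writing out a table.

**Lemma 15** *Let $B$ be a compiled closed conjunction of level $\ell$, and let $C=B\cup\{p\}$ have at most $k$ variables.*

1. *In time $N^{O(\ell+r)}$ one can test whether $R(C)$ is empty and, if it is not, compute $\operatorname{freq}(C)$ and $\operatorname{cl}(C)$.*
2. *If $R(C)\neq\emptyset$, then in time $N^{O(j+\ell+r)}$ one can compute $\operatorname{code}_j(R(C))$ with its ordering, or find that it is undefined.*

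*Proof.* We first count the rows of $C$ that extend a given assignment $\alpha$ on a set $U\subseteq\operatorname{vars}(C)$. Consider the at most $n^r$ extensions $\gamma$ of $\alpha$ to $U\cup\operatorname{vars}(p)$ with $p\gamma\in\mathcal D$. Each $\gamma$ assigns all the *new* variables, those absent from $B$.

Under $\theta$-subsumption, the rows of $C$ extending $\gamma$ correspond to the rows of $B$ that agree with $\gamma$. Lemma 13(2) counts them, using singleton lists for assigned variables and $\Delta$ for the others. Under OI, discard $\gamma$ unless the new variables have distinct values that are not constants of $C$. Then delete these values and the constants of $C$ from every list before counting.

Summing over $\gamma$ gives the required count. Trying all $\alpha$ gives the projection on $U$ in time $N^{O(|U|+\ell+r)}$.

For (1), taking $|U|\le1$ yields the size of the table and both frequencies. There are $N^{O(r)}$ atoms over the terms of $C$. Whether one of them belongs to the closure is read from the projection on its variables.

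For (2), compute the $S$-blocks for every $S$ with $|S|\le j+1$ by Lemma 10. The blocks of each explicit table $R_X$ are found by testing the at most $2^r$ subsets of $X$. Then evaluate Definition 11 in order of increasing $|A|$. There are at most $k(k+1)^{j+1}$ pairs $(x,A)$, each with at most $k(k+1)^j$ options. Each candidate string contains $2|A|$ lists, and each list comes from a projection on at most $2j+1$ variables. This gives the stated time. ■

By trying $j=0,1,2,\dots$, we can therefore compile $\operatorname{cl}(C)$ in time $N^{O(w+r)}$ whenever $B$ and $C$ have join width at most $w$. The value of $w$ is not needed. The code is recomputed at its least level after every refinement, so widths do not accumulate along a sequence of refinements.

## 4 SI: Enumeration without Storing the Output

Our normal form need not preserve prefixes, so we replace the prefix test of RelLCM2 by an explicit parent computation. Put $C_0=\operatorname{cl}(\emptyset)$, whose code is the empty list. If $\mathcal F\ne\emptyset$, then $C_0\in\mathcal F$ by Lemma 1.

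Order the atoms with terms in $\Delta\cup\{z_1,\dots,z_k\}$ lexicographically. There are $N^{O(r)}$ of them. Let $\rho(P)$ be the set of those not in $P$.

**Definition 16 (Parent)** Let $C\in\mathcal F$ be in normal form, with $C\ne C_0$. Start with $B_0=C_0$. While $B_i\neq C$, let $p_i$ be the least atom of $C\setminus B_i$ with $B_i\cup\{p_i\}\in\mathcal L$, and put $B_{i+1}=\operatorname{cl}(B_i\cup\{p_i\})$. If $B_m=C$, then $\operatorname{parent}(C)=\operatorname{can}(B_{m-1})$.

**Lemma 17** *The sequence is well defined, reaches $C$ within $|C|$ steps, and lies in $\mathcal F$. The parent $P$ has fewer atoms than $C$, and $C=\operatorname{can}(\operatorname{cl}(P\cup\{p\}))$ for some $p\in\rho(P)$.*

*Proof.* By Lemma 1, every $B_i$ is a frequent closed subset of $C$. If $\mathcal L$ is hereditary, every missing atom is eligible and every $B_i$ belongs to $\mathcal L$.

Suppose that connectivity is also required and $B_i$ is connected. If $B_i$ has no variables, or has all the variables of $C$, every missing atom is eligible. Otherwise, since $C$ is connected, some atom of $C$ contains both a variable of $B_i$ and a variable outside it. That atom is eligible. Closure preserves connectivity because it adds no variables.

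Each step adds an atom, which gives the bounds on $m$ and $|P|$. Finally, extend the renaming from $B_{m-1}$ to $P$ to a permutation of $z_1,\dots,z_k$, and let $p$ be the image of $p_{m-1}$. Then $\operatorname{cl}(P\cup\{p\})$ is a variant of $C$, and Lemma 14 applies. ■

The algorithm calls JoinLCM($C_0$) if $C_0\in\mathcal F$, and otherwise stops.

```
JoinLCM(input: compiled pattern P in normal form)
1  output P
2  E ← ∅
3  for all p ∈ ρ(P)
4      if P ∪ {p} is frequent and cl(P ∪ {p}) ∈ L
5          then compile cl(P ∪ {p}) and add its normal form to the set E
6  for all C ∈ E
7      if parent(C) = P then JoinLCM(C)
```

**Theorem 18** *Under either subsumption and either frequency measure, JoinLCM outputs exactly one variant of each member of $\mathcal F$ and makes exactly one call per output. If every member of $\mathcal F$ has join width at most $w$, its delay and total working space are $N^{O(w+r)}$. The algorithm is not given $w$.*

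*Proof.* By Lemmas 14 and 17, the parent relation forms a tree rooted at $C_0$ on the normal forms of the members of $\mathcal F$. In the call for $P$, the set $E$ contains only non-root nodes of this tree. By Lemma 17 it contains every child of $P$. Since $E$ is a set, line 7 calls each child exactly once. This proves the first assertion.

Line 4 takes time $N^{O(w+r)}$ by Lemma 15(1), whatever the width of the refinement being tested. Line 5 compiles only members of $\mathcal F$. To evaluate line 7, compile $B_1,B_2,\dots$ successively, starting from $C_0$. By Lemma 17 there are $N^{O(r)}$ of these, and all belong to $\mathcal F$. Thus, by Lemmas 12 and 15, one call takes time and space $N^{O(w+r)}$, excluding its recursive calls.

The recursion depth is $N^{O(r)}$, since each child has more atoms than its parent. Only the data of active calls are retained, which gives the space bound. Every new call begins with an output. Hence all work between consecutive outputs, or after the last output, is done by calls that were already active. This gives the delay bound. ■

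Examples 3–5 now yield the following.

**Corollary 19** *For bounded arity, and with $k$ part of the input, $\mathcal F$ can be listed with polynomial delay and polynomial space in each of these cases:*

1. *$\theta$-subsumption, any database, and a language of bounded treewidth;*
2. *$\theta$-subsumption and a database that is a hierarchy or is one-to-one;*
3. *OI-subsumption, a one-to-one database, and connected patterns.*

**Remark 20** The delay can be made to depend only on the patterns printed so far. Keep the largest level $\ell$ of a printed pattern. Whenever a compilation fails at levels $0,\dots,\ell$, the pattern being compiled is a member of $\mathcal F$ with no printed variant. Print it at once, finish compiling it, and update $\ell$. Record its normal form so that line 1 skips it later. This happens at most $k$ times, so skipping increases the delay by a factor of at most $k+1$. The delay after any output is then $N^{O(w'+r)}$, where $w'$ is the largest join width printed up to that point.

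Some dependence of the exponent on $w$ is necessary.

**Proposition 21** *Unless $\mathrm{FPT}=\mathrm W[1]$, the delay in Theorem 18 cannot be replaced by $f(w)N^{O(1)}$ for a computable $f$, even with one binary predicate.*

*Proof.* Let $\mathcal D$ be a loopless undirected graph, let $\mathcal L$ consist of all constant-free conjunctions, and put $t=0$. There are at most $2^{k^2}$ outputs, and $w<k$. For $k\ge2$, the complete loopless pattern on $k$ variables is output exactly when the graph has a $k$-clique. Such a delay would therefore make the clique problem fixed-parameter tractable. ■

## 5 SI-θ: Patterns of Bounded Treewidth

This section uses $\theta$-subsumption and arbitrary databases. We first show that Corollary 19(1) is tight among hereditary constant-free languages.

We use the following theorem of Dalmau and Jonsson (2004). Let $\mathcal C$ be a recursively enumerable class of relational structures of bounded arity and unbounded treewidth. Then computing the number $\hom(G,H)$ of homomorphisms from $G\in\mathcal C$ to an arbitrary structure $H$ is $\#\mathrm W[1]$-hard when parameterized by the size of $G$.

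**Theorem 22** *Let $\mathcal L$ be a fixed hereditary language of constant-free conjunctions of bounded arity, and use relative frequency. If $\mathcal L$ has bounded treewidth, $\mathcal F$ can be listed with polynomial delay and space. Otherwise, it cannot be listed in time polynomial in the sizes of the input and output, unless $\mathrm{FPT}=\#\mathrm W[1]$.*

*Proof.* The first assertion is Corollary 19(1). For the second, the nonempty connected members of $\mathcal L$ without nullary atoms have unbounded treewidth. Let $G$ be one of them, with $k$ variables, and let $H$ be a structure over its predicates. Let $\mathcal D$ be the disjoint union of $H$ and a ground copy $G^*$ of $G$.

The row sending each variable to its copy shows that $G$ is closed. Since $G$ is connected,
$$|R(G)|=\hom(G,H)+\hom(G,G^*).$$
With threshold $j/n^k$, a variant of $G$ is output exactly when $|R(G)|\ge j$. The size of the output is bounded by a computable function of $G$. So is the time needed to recognize a variant of $G$ or to compute $\hom(G,G^*)$. Binary search on $j$ takes $O(k\log(n+1))$ runs, and would therefore compute $\hom(G,H)$ in fixed-parameter time. ■

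Restricting the closed patterns to treewidth $w$ omits the tables of those patterns of treewidth $w$ whose closures are denser. To retain them, let
$$\mathcal G_w=\{\operatorname{cl}(G)\mid G\text{ is frequent, has at most }k\text{ variables and has treewidth at most }w\}.$$
We may assume $w<k$. Members of $\mathcal G_w$ have join width at most $w$, but Definition 16 does not guarantee this for their parents. We instead build them along tree decompositions.

A *marked conjunction* is a pair $(G,b)$, where $b$ is a tuple of at most $w+1$ distinct variables of $G$. It is *thin* if $G$ is frequent, has at most $k$ variables, and has a decomposition of width at most $w$ that covers its atoms and has a bag containing $b$. Its *state* is $(\operatorname{cl}(G),b)$, taken up to renaming.

To *glue* two marked conjunctions, first rename them so that every shared variable is marked in both and at most $w+1$ variables are marked altogether. Then take their union, and mark any tuple of distinct previously marked variables. Up to renaming, a pair has $N^{O(w+1)}$ gluings.

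**Lemma 23** *A gluing of thin marked conjunctions is thin if it is frequent and has at most $k$ variables. Every thin marked conjunction arises by such gluings from thin ones with at most one atom. The states of the thin gluings of a thin pair depend only on the states of that pair.*

*Proof.* For the first assertion, connect the two decompositions through a new bag containing all previously marked variables.

For the second, root a decomposition of $(G,b)$ at a bag containing $b$. Assign each atom to one bag containing its variables. Let $G_u$ consist of the atoms assigned in the subtree of node $u$, and mark those of its variables that lie in the bag of $u$.

We build $G_u$ from the leaves upward. For each child $u'$, reduce the marks of $G_{u'}$ to its variables in the bag of $u$, by gluing with the empty conjunction. These variables were already marked, since they also lie in the bag of $u'$. Then glue these pieces and the atoms assigned to $u$ one at a time, retaining all marks. Every variable shared by two pieces lies in the bag of $u$, so these gluings are allowed. Each intermediate result is a subset of $G$ marked within one bag, and is therefore thin. At the root, reduce the marks to $b$.

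The last assertion follows from Lemma 1(3), applied to each of the two parts. ■

**Theorem 24** *Under $\theta$-subsumption and either frequency measure, one variant of each member of $\mathcal G_w$ can be listed, without repetition, on any database. Within time $i^2N^{O(w+r)}$, the algorithm has produced $i$ outputs or has finished.*

*Proof.* Let $G$ have treewidth at most $w$ and at most $k$ variables. Add its atoms one at a time to $C_0$, closing and compiling after each addition, and stopping if a table is empty. By Lemma 1(3), each table encountered is that of a subset of $G$, so it has join width at most $w$. Lemma 15 therefore tests whether $G$ is frequent, and if so compiles its closure, in time $N^{O(w+r)}$.

To identify the state of $(G,b)$, replace each value $a$ in column $b_j$ of $R(G)$ by the tagged value $(a,j)$. Tagging changes neither blocks nor join width, and the projections of the tagged table are obtained directly from those of $R(G)$. So its code can be computed within the same time. Take this code and the set of constants of $G$ as the *key*. A renaming between tagged tables must preserve the marks. By Lemma 14, two keys are equal exactly when the states are equal.

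Maintain a list with one thin representative of each state found, and store the keys in a trie. Begin with the thin marked conjunctions having at most one atom. Process the list in order, gluing its $j$th entry in all ways with each of its first $j$ entries. Append a result if it has at most $k$ variables, is frequent, and has a new key. Whenever an entry is inserted, output the normal form of its closure unless it was output earlier, as recorded in a second trie.

By Lemma 23, this finds exactly the states of thin marked conjunctions, and hence exactly $\mathcal G_w$ up to renaming. Each closed pattern has at most $(k+1)^{w+1}$ markings. Before the $i$th output, the list therefore has at most $i(k+1)^{w+1}$ entries. Processing a pair takes time $N^{O(w+r)}$, and the bound follows. ■

## 6 Discussion

The one-call-per-pattern property of relational LCM can be strengthened to a bound on time and space, governed by how well the covers decompose. Table 1 summarizes the results.

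| Patterns listed | Semantics | Guarantee |
|---|---|---|
| Frequent closed patterns (Garriga et al., 2013) | θ or OI | One call per pattern; a call may take exponential time |
| Frequent closed patterns, with largest join width $w$ | θ or OI | One call per pattern; delay and space $N^{O(w+r)}$ |
| Frequent closed patterns of treewidth at most $w$ | θ | Delay and space $N^{O(w+r)}$ |
| Closures of frequent patterns of treewidth at most $w$ | θ | $i$ outputs in time $i^2N^{O(w+r)}$, with storage |

Table 1: Results for the SI setting, with a bound on the number of variables given in unary.

Theorem 18 gives a polynomial bound when all patterns to be listed have bounded join width. It does not extract the patterns of small join width from a family that also contains wide ones. Under OI, injectivity can make join width large even for patterns of small treewidth, so Section 5 does not extend directly to that semantics. We also leave open whether $\mathcal G_w$ can be listed with polynomial delay, or in output-polynomial time with polynomial space.
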